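# The Exact Redundancy Exponent of Table-Lookup Quantization with List-Specific Codebooks

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantization-based search systems divide a database into lists and score each stored vector with $K$ lookups into tables of size $l$. We determine how much this structure adds to the description length. The model allows every list its own arbitrary additive codebooks, and any encoder.

For every source with finite differential entropy and in every dimension, the description length exceeds the Shannon lower bound by at least $l^{-E}$ nats per table. Here $E$ is the reliability function of the infinite-bandwidth Gaussian channel. The bound holds up to a factor polynomial in $\ln l$, the number of dimensions per table, and the ratio of coarse to final error.

For isotropic Gaussian data in high dimension, a multiscale construction matches the bound up to a factor of the same kind. It requires the rate of the tables to be a fixed fraction below the Gaussian rate of the residual, and it uses exponentially many rotated lists. With no such margin, or with a single list, we prove only the lower bound. When the margin is small, product codebooks have a strictly worse exponent under any rotation.

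## 1 Introduction

Similarity search over large collections commonly combines an inverted index with table lookups [2]. A vector $x\in\mathbb R^d$ is assigned to one of $m$ lists, say list $J$, and receives $K$ short codes $S_1,\dots,S_K\in[l]$. It is approximated by

$$\tilde x=c_J+\sum_{k=1}^K a_{J,k,S_k}.\tag{1}$$

A query tabulates its inner products with the entries $a_{j,k,i}$ once for each list it visits. Every inner product with a vector $\tilde x$ in that list then costs $K$ lookups.

The form (1) covers product quantization (PQ) [2], its globally and locally rotated variants [3, 4], and additive and stacked quantization [5, 6]. It also covers the multiscale quantization of Wu et al. [1]. There each coarse partition is divided into groups with a common norm scale, and the tables are rebuilt for each group. Each group is a list in our sense.

### 1.1 Motivation

Wu et al. train the coarse quantizer, rotation, scales and codebooks jointly to minimize squared error. They report that 16-entry tables held in registers are about five times faster than 256-entry tables, often at similar recall. They also suggest applying their method to additive codebooks.

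This raises a question about the whole design. *If every component is optimized perfectly, how much is still lost because scoring must use small tables?*

An unstructured quantizer with $ml^K$ codewords approaches the Shannon limit on Gaussian data as $d$ grows. A lower bound that only counts codewords therefore cannot detect this loss. The bound has to use the additive structure, and it has to hold for learned codebooks of arbitrary geometry.

### 1.2 Related Works

**Product Codebooks.** Recent analyses of PQ include that of Liberty, Padaki and Ingber [9], in an extension of Zador's model, and the comparison of vector, product and scalar quantizers by Fang et al. [10].

**Additive Codebooks.** Random additive codebooks are known as sparse regression codes. Venkataramanan and Tatikonda [7] show that they attain the Gaussian rate–distortion function when $l$ grows polynomially with $K$. Their construction also quantizes the norm separately. Reeves and Venkataramanan [8] give finite-length bounds for Gaussian designs with greedy encoders. These are results about particular ensembles. We know of no published lower bound that applies to all additive codebooks and separates them from unstructured quantizers at every fixed $l$ and rate.

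**Channel Coding.** The function $E$ is classical [11]. Our bound for a single codebook adapts the two-stage argument of Shannon, Gallager and Berlekamp [12]. Our construction uses Gallager's multiple-access bound [13], in the spirit of [14], and random covering in the manner of Rogers [20]. The observation that many superposed users can behave almost like a single user appears in [15].

**Geometric Tools.** We use Mourtada's inequality for the Wills functional of a Minkowski sum [16] and the column selection theorem of Guruswami and Sinop [17]. The latter serves as a sample compression scheme in the sense of [21].

### 1.3 Contributions

We prove the following.

- **A lower bound** for all indexes of the form (1), all $d,m,K$ and $l\ge2$, and all sources with finite differential entropy (Theorem 1).
- **A matching construction** for isotropic Gaussian data, under a rate margin and with list-specific rotations (Theorem 2). This gives the exact exponent both for large tables and for fixed tables at high rate (Corollary 1).
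- **A separation** between product and additive codebooks when the margin is small (Theorem 3).

The main new tool is Lemma 1. It shows that an index with small redundancy must satisfy an energy constraint outside a subspace of small dimension, although none was imposed on its codebooks.

## 2 Methodology

Logarithms are natural. We write $h$ for differential entropy, $H$ for discrete entropy and $Q$ for the standard Gaussian tail.

### 2.1 Lookup Indexes

An *index* consists of centers $c_j$, codebooks $A_{j,k}=(a_{j,k,1},\dots,a_{j,k,l})$ in $\mathbb R^d$ with $l\ge 2$, and a measurable encoder $x\mapsto(J,S)$. It has *errors* $(D_0,D)$ on a source $X$, where $0<D<D_0$, if

$$\mathbb E\|X-c_J\|^2\le dD_0,\qquad \mathbb E\|X-\tilde X\|^2\le dD.$$

The first condition measures how well the centers represent their lists. The encoder need not choose the nearest center. The *redundancy* is the total description length minus the Shannon lower bound:

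$$\Delta=\ln m+K\ln l-\Big(h(X)-\frac d2\ln(2\pi eD)\Big).$$

For $X\sim\mathcal N(0,I_d)$, the bracket equals the rate–distortion function $\frac d2\ln(1/D)$.

### 2.2 The Exponent

Let $b$ be an upper bound on $d/K$, and set

$$L=\ln l,\quad \sigma=\frac{D_0}{D}-1,\quad \rho=b\sigma,\quad \rho'=\frac{l}{l-1}\rho,\quad \Lambda=2+b+\sigma+L.$$

Informally, $\rho$ is the energy available to one codebook, in units of $D$. For $u,v\ge0$ define

$$T(u,v)=\max_{0\le s\le1}s\Big(\frac{u}{2(1+s)}-v\Big),\qquad T=T(\rho',L).$$

Then $e^{-T}=l^{-E(\rho'/(2L))}$, where

$$E(\nu)=\begin{cases}0,&\nu\le1,\\ (\sqrt\nu-1)^2,&1\le\nu\le4,\\ \nu/2-1,&\nu\ge4.\end{cases}$$

The function $T(u,v)$ is nondecreasing and $\frac14$-Lipschitz in $u$. It is nonincreasing and $1$-Lipschitz in $v$. Also

$$\rho'/4-L\le T\le\rho'/4\le\Lambda^2.\tag{2}$$

## 3 Analysis

This section states the results and explains the arguments. The proofs are in the appendices.

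### 3.1 Arbitrary Codebooks

**Theorem 1.** *There is a universal constant $C$ with the following property. Let $X$ have a density and finite differential entropy. Every index with $d\le bK$ and errors $(D_0,D)$ on $X$ satisfies*

$$\Delta\ge K\,e^{-T}\Lambda^{-C}.$$

The loss arises because codewords that differ in one table are close together, so the regions they could represent overlap. A codebook of energy $\rho$ loses about $e^{-T}$ nats in this way.

The difficulty is that the codebooks need not have small energy. They may contain huge entries that cancel in all the combinations the encoder actually uses. The next lemma confines such cancellation to a small subspace.

For a subspace $V$, let $\Pi_V$ be the orthogonal projection onto $V^\perp$. For a codebook $A=(a_1,\dots,a_l)$ and $B>0$, put

$$e_B(A)=\frac1{l^2}\sum_{i,i'}\min\{\|a_i-a_{i'}\|^2,B\}.$$

**Lemma 1.** *There is a universal constant $C_0$ with the following property. Let $A_1,\dots,A_K$ be arbitrary codebooks of size $l$. Let $S\in[l]^K$ satisfy $H(S)\ge KL-\Gamma$, and put $Y=\sum_k a_{k,S_k}$. Let $B>0$ and $0<\eta\le\frac12$, and suppose that $r=\lfloor C_0\Gamma/\eta^4\rfloor\le K$. Then some subspace $V$ of dimension at most $r$ satisfies*

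$$\sum_k e_B(\Pi_VA_k)\le\frac{2\,\mathbb E\|Y\|^2}{(1-\eta)^2}+\eta BK+B\sqrt{K\Big(\Gamma+r\ln\frac{eKl^2}{r}\Big)}.$$

*The term containing $r$ is read as zero when $r=0$.*

The dimension of $V$ is linear in the entropy deficit $\Gamma$, with no power of $l$. Discarding $V$ therefore does not change the exponent. See Appendix B for the proof of the lemma and Appendix C for the proof of the theorem.

### 3.2 Multiscale Additive Codebooks

**Theorem 2.** *For each $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. Suppose that $0<D<D_0\le1$ and*

$$L\le(1-\delta)\,\frac b2\ln(1+\sigma).\tag{3}$$

*For infinitely many $d$ there is an index with $d\le bK$ and*

$$\ln m+KL\le\frac d2\ln\frac1D+K\,e^{-T}\Lambda^{C_\delta}$$

*that has errors $(D_0,D)$ on $\mathcal N(0,I_d)$. Moreover, every $x$ with $e^{-d}\le\|x\|\le e^d$ satisfies*

$$\|x-c_J\|^2\le D_0\|x\|^2,\qquad\|x-\tilde x\|^2\le D\|x\|^2.$$

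*The codebooks of each list are obtained from one common family by a scale and an orthogonal map.*

The guarantee for individual vectors applies to any dataset in this range of norms, whatever its norm variance. Condition (3) leaves part of the rate of the residual to be carried by the choice of list. See Appendix D for the proof.

The two theorems determine the asymptotic cost of small tables. Fix $R>0$ and $\theta\in[0,1)$. Consider all indexes, in all dimensions, with $\ln m\le\theta Rd$ and final error at most $e^{-2R}$ on $\mathcal N(0,I_d)$. Let $g_l(R,\theta)$ be the infimum of $(\ln m+KL)/d-R$ over these indexes.

**Corollary 1.** *We have $g_l(R,\theta)>0$ for all $l\ge2$, $R>0$ and $\theta\in[0,1)$. For fixed $\theta\in(0,1)$:*

*(a) If $R$ is fixed and $l\to\infty$, then*

$$g_l(R,\theta)=l^{-E(\nu)+o(1)},\qquad \nu=\frac{e^{2R}-1}{2(1-\theta)R}.$$

*(b) If $l$ is fixed and $R\to\infty$, then*

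$$\ln\frac1{g_l(R,\theta)}=(1+o(1))\,\frac{l\ln l}{4(l-1)}\cdot\frac{e^{2R}}{(1-\theta)R}.$$

*The lower bounds on $g_l$ in (a) and (b) also hold for $\theta=0$, that is, for ordinary additive quantizers.*

*Proof.* Absorb each center into the first codebook of its list. Then we may take $D_0=1$ and $\sigma=e^{2R}-1$. Shannon's bound gives $KL\ge(1-\theta)Rd$, so Theorem 1 applies with $b=L/((1-\theta)R)$. It yields $g_l\ge e^{-T}\Lambda^{-C}/b$.

For the upper bound, fix $\theta'\in(0,\theta)$. Apply Theorem 2 with $\delta=\theta'$ and $b=L/((1-\theta')R)$. In both limits, $\ln\Lambda=o(T)$ and $w=e^{-T}\Lambda^{C_\delta}\to0$. The resulting index has $K\le Rd/(L-w)$. Hence, eventually,

$$\ln m\le\theta'Rd+Kw\le\theta Rd\qquad\text{and}\qquad g_l\le \frac{wR}{L-w}.$$

Now let $\theta'\uparrow\theta$. ∎

As $\theta\downarrow0$, the exponent in (a) tends to about $0.22$ at one bit per dimension, $1.71$ at two bits, and $22$ at four bits. For any fixed table size and $\theta>0$, the gap is positive but doubly exponentially small in the rate.

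### 3.3 Product Codebooks

In PQ with equal blocks, under any rotation, each codebook spans at most $d/K$ dimensions. This restriction alone can lower the exponent.

**Theorem 3.** *Fix $R,\sigma>0$ with $\tau=\sigma/(e^{2R}-1)\in[1,2)$, and let $b=L/R$. Assume the hypotheses of Theorem 1, and suppose that every codebook lies in an affine subspace of dimension at most $b$. Then, as $l\to\infty$,*

$$\Delta\ge K\,l^{-E_{\rm PQ}-o(1)},\qquad E_{\rm PQ}=\frac1{2R}\ln\frac1{1-(\tau-1)^2}.$$

*The $o(1)$ term depends only on $l$, $R$ and $\sigma$.*

Fix $\sigma$ and let $R\uparrow\frac12\ln(1+\sigma)$. Then $E_{\rm PQ}\to0$, while the exponent attained in Theorem 2 stays at least $E(\sigma/\ln(1+\sigma))>0$. In this regime, additive codebooks have smaller redundancy by a power of $l$. This holds even if the product quantizer has a separate rotation and separate codebooks in every list. See Appendix C for the proof.

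## 4 Conclusions

Up to the polynomial factors in Theorems 1 and 2, and under condition (3), one lookup table costs $e^{-T}$ nats on Gaussian data. No training procedure does better, and a multiscale additive index attains this cost.

The construction is an existence result. It uses exponentially many lists, and its encoder searches over lists and codes jointly. The polynomial factors are not optimized, so the bounds are not numerical predictions for small benchmarks. We do not determine the exact exponent for a single list, or for lists that must share one rotation. Theorem 1 applies to both cases.

## Appendix A The Wills Functional

Codebooks may contain repeated points, and $|A|$ counts entries with multiplicity. For a finite codebook $A$ in $\mathbb R^d$ and a standard Gaussian vector $G$, define

$$W(A)=(2\pi)^{-d/2}\int e^{-\operatorname{dist}(x,A)^2/2}\,dx=\mathbb E\max_{a\in A}e^{\langle G,a\rangle-\|a\|^2/2}.$$

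Put $p(A)=1-W(A)/|A|$. This is the error probability of nearest-neighbor decoding when a uniformly chosen entry is observed in standard Gaussian noise. We use four properties.

1. $W$ is translation invariant and does not depend on the ambient dimension. These follow from the first and second formulas, respectively.
2. Orthogonal projection does not increase $W$. This follows by applying Jensen's inequality to the discarded component of $G$.
3. If $A'$ is a sub-codebook of $A$, then $|A|-W(A)\ge|A'|-W(A')$, since each exponential has mean one. For two entries at distance $t$, we have $2-W=2Q(t/2)$.
4. For Minkowski sums, $W(A+A')\le W(A)W(A')$. This is Mourtada's inequality [16, Theorem 5.2].

For completeness, we verify the finite case of property 4. Let $G_1,G_2$ be jointly Gaussian standard vectors with $\mathbb EG_1G_2^\top=cI$, where $0\le c\le1$. For $x\in A$ and $y\in A'$, put

$$z_{xy}=\langle G_1,x\rangle+\langle G_2,y\rangle-\tfrac12\big(\|x\|^2+\|y\|^2+2c\langle x,y\rangle\big).$$

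For $\beta>1$, let $\Psi=(\sum e^{\beta z_{xy}})^{1/\beta}$ and $\pi_{xy}=e^{\beta z_{xy}}/\Psi^\beta$. Gaussian interpolation gives

$$\frac{d}{dc}\mathbb E\Psi=\frac{\beta-1}{2}\,\mathbb E\Big[\Psi\sum_{x,y,x',y'}\pi_{xy}\pi_{x'y'}\,t\Big],\qquad t=\langle x-x',y-y'\rangle.$$

Swapping $y$ and $y'$ changes the sign of $t$, and $\pi_{xy}\pi_{x'y'}=e^{-\beta ct}\pi_{xy'}\pi_{x'y}$. Since $t(e^{-\beta ct}-1)\le0$, the derivative is nonpositive. Comparing $c=1$ with $c=0$ and letting $\beta\to\infty$ proves property 4.

## Appendix B Proof of Lemma 1

We use three known results.

- **Change of measure.** $\mathbb E_Pf\le \mathrm{KL}(P\|P_0)+\ln\mathbb E_{P_0}e^f$.
- **Hanson–Wright inequality [18].** There are universal $c,C>0$ such that, for uniform signs $\xi$ and an orthogonal projection $N$ of rank $n$,
$$\ln\mathbb Ee^{\lambda(n-\xi^\top N\xi)}\le C\lambda^2n\qquad(0\le\lambda\le c).$$
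- **Column selection [17].** Let $M$ have $K$ columns, and let $0\le n\le r\le K$. Some $r$ columns span a subspace $V$ with
$$\|\Pi_VM\|_F^2\le\frac{r+1}{r+1-n}\min_{\operatorname{rank}M'\le n}\|M-M'\|_F^2.$$

**Step 1: symmetrization.** Let $(S',Y')$ be an independent copy of $(S,Y)$. Let $\pi_k=(i_k,i_k')$ be the pair $(S_k,S_k')$ sorted into nondecreasing order. Set $\xi_k=1$ if $S_k<S_k'$ and $\xi_k=-1$ if $S_k>S_k'$. In case of equality, let $\xi_k$ be a fresh fair sign.

Let $M=M(\pi)$ have columns $\mu_k=a_{k,i_k}-a_{k,i_k'}$. Then $Y-Y'=M\xi$.

Let $P$ be the law of $(\pi,\xi)$, and let $P_0$ be its law when $S$ and $S'$ are uniform. Under $P_0$, the $\pi_k$ are independent, and $\xi$ is uniform and independent of $\pi$. Let $\Gamma_\pi$ be the divergence of the conditional law of $\xi$ given $\pi$ from the uniform law. Since $\mathrm{KL}(P\|P_0)\le2\Gamma$, the chain rule gives

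$$\mathrm{KL}(P_\pi\|P_{0,\pi})\le2\Gamma,\qquad\mathbb E\Gamma_\pi\le2\Gamma.$$

**Step 2: a subspace depending on $\pi$.** Put $\Sigma=\mathbb E[\xi\xi^\top\mid\pi]$. Let $N$ be the projection onto the eigenvectors of $\Sigma$ with eigenvalue below $1-\eta$, and let $n_\pi$ be its rank. Change of measure and the Hanson–Wright inequality give

$$\lambda\eta n_\pi\le\Gamma_\pi+C\lambda^2n_\pi.$$

Taking $\lambda$ to be a small constant times $\eta$ gives $n_\pi\le C_1\Gamma_\pi/\eta^2$ for a universal $C_1$. Set $C_0=2C_1$. By Markov's inequality, $n_\pi\le\eta(r+1)$ with probability at least $1-\eta$.

Since $\Sigma\succeq(1-\eta)(I-N)$,

$$\mathbb E\big[\|Y-Y'\|^2\mid\pi\big]\ge(1-\eta)\|M-MN\|_F^2.$$

The matrix $MN$ has rank at most $n_\pi$. So when $n_\pi\le\eta(r+1)$, column selection gives a span $V$ of $r$ columns with

$$\sum_k\|\Pi_V\mu_k\|^2\le(1-\eta)^{-2}\,\mathbb E\big[\|Y-Y'\|^2\mid\pi\big].$$

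Let $\mathcal V$ be the family of all spans of $r$ within-codebook differences, taken from $r$ distinct codebooks. This family does not depend on $\pi$, and $|\mathcal V|\le\binom Kr l^{2r}$. Define $\Phi_V(\pi)=\sum_k\min\{\|\Pi_V\mu_k\|^2,B\}$. Using $\Phi_V\le BK$ on the exceptional event and $\mathbb E\|Y-Y'\|^2\le2\,\mathbb E\|Y\|^2$, we obtain

$$\mathbb E_P\min_{V\in\mathcal V}\Phi_V\le\frac{2\,\mathbb E\|Y\|^2}{(1-\eta)^2}+\eta BK.\tag{4}$$

**Step 3: a fixed subspace.** Under $P_0$, each $\Phi_V$ is a sum of $K$ independent variables in $[0,B]$. Its mean is $\bar\Phi_V=\sum_ke_B(\Pi_VA_k)$. Hoeffding's lemma and a union bound give, for $\lambda>0$,

$$\ln\mathbb E_{P_0}\exp\Big(\lambda\max_V(\bar\Phi_V-\Phi_V)\Big)\le\ln|\mathcal V|+\lambda^2B^2K/8.$$

Changing measure and optimizing $\lambda$ yields

$$\mathbb E_P\max_V(\bar\Phi_V-\Phi_V)\le B\sqrt{K\big(\Gamma+\tfrac12\ln|\mathcal V|\big)}.\tag{5}$$

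Pointwise, $\min_V\bar\Phi_V\le\min_V\Phi_V+\max_V(\bar\Phi_V-\Phi_V)$. Adding (4) and (5), and using $\ln|\mathcal V|\le r\ln(eKl^2/r)$, proves the lemma. ∎

## Appendix C Proofs of Theorems 1 and 3

Rescale so that $D=1$. This leaves $\Delta$ and $\sigma$ unchanged. Put $B=100(\rho+4)^2$. Call a codebook $A$ of size $l$ *crowded* if $e_B(A)\le2\rho+8$.

### C.1 Reduction to One Codebook

**Lemma 2.** *Assume the hypotheses of Theorem 1, and let $q\in(0,1]$. Suppose that $p(A)\ge q$ whenever $A$ is a crowded orthogonal projection of a codebook of the index. Then, for a universal constant $C$,*

$$\Delta\ge\frac{Kq}{\Lambda^C\ln(e/q)}.$$

*Proof.* Put $\varepsilon=q\Lambda^{-C}/\ln(e/q)$, and suppose that $\Delta\le\varepsilon K$. We derive a contradiction when $C$ is large. All other constants in this proof are universal and do not depend on $C$.

**Step 1: choosing a list.** Condition on a list $J=j$ of positive probability. Write

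$$U=X-c_j,\qquad Y=\sum_ka_{j,k,S_k},\qquad Z=U-Y.$$

With all quantities computed under this conditioning, set $P_j=\mathbb E\|U\|^2$ and

$$\Delta_j=KL+\frac d2\ln(2\pi)+\frac12\mathbb E\|Z\|^2-h(U).$$

Since $S$ is a function of $U$, we have $h(U)=H(S)+h(Z\mid S)$. Therefore

$$\Delta_j=\big(KL-H(S)\big)+\mathbb E_S\,\mathrm{KL}\big(P_{Z\mid S}\,\|\,\mathcal N(0,I)\big),\tag{6}$$

and both terms are nonnegative.

Since $h(X\mid J)\ge h(X)-\ln m$, we have $\mathbb E\Delta_J\le\Delta\le\varepsilon K$. Also $\mathbb EP_J\le d(1+\sigma)$. Some list $j$ therefore satisfies

$$\Delta_j/\varepsilon+P_j\le K+d(1+\sigma)\le K\Lambda^2.\tag{7}$$

Fix this list, and write $A_k=A_{j,k}$.

**Step 2: the energy of the sum.** Talagrand's inequality [19] bounds the squared quadratic transport distance to $\mathcal N(0,I)$ by twice the divergence. Apply it conditionally on $S$. By (6), there is a standard Gaussian $G$, independent of $S$, with $\mathbb E\|Z-G\|^2\le2\Delta_j$. Hence

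$$\mathbb E\|Y\|^2+d=\mathbb E\|Y+G\|^2\le\big(\sqrt{P_j}+\sqrt{2\Delta_j}\big)^2.$$

By (7), for large $C$,

$$\mathbb E\|Y\|^2\le d\sigma+K+K\Lambda^2\big(2\sqrt{2\varepsilon}+2\varepsilon\big)\le K(\rho+2).$$

**Step 3: many projected codebooks are crowded.** By (6) and (7), Lemma 1 applies with $\Gamma=\varepsilon K\Lambda^2$ and $\eta=1/B$. Indeed, $r\le\varepsilon K\Lambda^{C_2}\le K$ for a universal $C_2\ge2$ and large $C$.

The first two terms in Lemma 1 total at most $K(2\rho+6)$. The function $x\ln(el^2/x)$ increases on $(0,1]$, and $r/K\le\Lambda^{C_2-C}$. So the third term is at most

$$BK\sqrt{\Lambda^{2-C}+\Lambda^{C_2-C}(1+2L+C\ln\Lambda)},$$

which is at most $K$ for large $C$.

We obtain a subspace $V$ of dimension $r'\le r$ with $\sum_ke_B(\Pi_VA_k)\le K(2\rho+7)$. By Markov's inequality, at least $K/(2\rho+8)$ of the projected codebooks are crowded.

**Step 4: the cost of the projection.** Let $F=\sum_k\Pi_VA_k$. On $V$, use the Gaussian maximum-entropy bound. On $V^\perp$, compare the law of $\Pi_VU$ with the density proportional to $e^{-\operatorname{dist}(\cdot,F)^2/2}$. Since $\operatorname{dist}(\Pi_VU,F)\le\|Z\|$, subadditivity of entropy gives

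$$h(U)\le\frac{r'}2\ln\frac{2\pi eP_j}{r'}+\frac{d-r'}2\ln(2\pi)+\ln W(F)+\frac12\mathbb E\|Z\|^2.$$

The first term is zero if $r'=0$. By property 4 of Appendix A, $\ln W(F)\le KL-\sum_kp(\Pi_VA_k)$. Consequently,

$$\frac{Kq}{2\rho+8}\le\Delta_j+\frac{r'}2\ln\frac{eK\Lambda^2}{r'}\le2\varepsilon K\Lambda^{C_2}\ln\frac e\varepsilon.$$

Finally, $\ln(e/\varepsilon)\le(2+C)\Lambda\ln(e/q)$. So the right side is at most $2(2+C)Kq\Lambda^{C_2+1-C}$. Since $\Lambda\ge2$ and $\rho\le\Lambda^2$, this is a contradiction for a large universal $C$. ∎

### C.2 Crowded Codebooks

**Lemma 3.** *A crowded codebook has two entries at squared distance at most $2\rho'+16$. It also has at least $l/(2\rho+12)$ entries in a ball of squared radius $\rho+6$.*

*Proof.* Over pairs of distinct labels, the truncated squared distance averages at most $(2\rho+8)l/(l-1)$. This is less than $B$ and at most $2\rho'+16$, which proves the first claim.

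For the second claim, choose $i$ with $l^{-1}\sum_{i'}\min\{\|a_i-a_{i'}\|^2,B\}\le2\rho+8$. The entries within squared distance $B/4$ of $a_i$ form a fraction $f\ge1-0.08/(\rho+4)$ of the codebook. Truncation does not affect distances between these entries. Their mean squared distance from their own centroid is therefore at most $(\rho+4)/f^2\le\rho+5$.

By Markov's inequality, a fraction at least $1/(\rho+6)$ of them lie within squared distance $\rho+6$ of that centroid. Since $f\ge\frac12$, the claim follows. ∎

**Lemma 4.** *Let $A$ have $n$ entries in a ball of squared radius $u$, where $u\ge\max\{1,2\ln n\}$ and $n\ge4\lceil u\rceil$. Then, for a universal constant $C$,*

$$p(A)\ge e^{-T(u,\ln n)}(2u)^{-C}.$$

*Proof.* Center the ball at the origin, and add one coordinate so that the entries become $\sqrt u\,\omega_i$ with $\|\omega_i\|=1$. By property 2, this can only decrease $p(A)$.

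Let $k=\lceil u\rceil$, and define $t\ge0$ by $Q(t)=2k/n$. Then $t^2\le2\ln n\le u$. Put $u_1=\min\{u,4t^2\}$ and $u_2=u-u_1$. For independent standard Gaussians $G_1,G_2$, define

$$\ell_i^{(\alpha)}=\exp\big(\sqrt{u_\alpha}\langle G_\alpha,\omega_i\rangle-u_\alpha/2\big)\quad(\alpha=1,2),\qquad\ell_i=\ell_i^{(1)}\ell_i^{(2)}.$$

Then $n-W(A)=\mathbb E[\sum_i\ell_i-\max_i\ell_i]$. For any collection of disjoint pairs $\{i,i'\}$, the bracket is at least the sum of $\min\{\ell_i,\ell_{i'}\}$ over the pairs.

Let $I=\{i:\langle G_1,\omega_i\rangle\ge t\}$, so that $\mathbb E|I|=2k$. Among any $k+1$ unit vectors, two have inner product at least $-1/k$, because their sum has nonnegative squared norm. We can therefore group all but at most $k$ members of $I$ into disjoint pairs with this property. The pairing depends only on $G_1$, and the expected number of pairs is at least $k/2$.

Each pair satisfies

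$$\mathbb E\big[\min\{\ell_i,\ell_{i'}\}\mid G_1\big]\ge e^{t\sqrt{u_1}-u_1/2}\cdot2Q\Big(\tfrac12\sqrt{2u_2+2}\Big).$$

Use the bound $Q(x)\ge c\,e^{-x^2/2}/(1+x)$ for $x\ge0$, and put $v=t^2/2$. We get

$$n-W(A)\ge c'\exp\Big(v-\tfrac12(\sqrt{u_1}-t)^2-\tfrac14u_2\Big)=c'e^{v-T(u,v)}.$$

The equality holds because $T(u,v)=\frac12(\sqrt u-t)^2$ for $t^2\le u\le4t^2$, and $T(u,v)=u/4-v$ for $u\ge4t^2$.

The same tail bound gives $0\le\ln n-v\le C'\ln(2u)$. The lemma follows because $T$ is $1$-Lipschitz in its second argument. ∎

### C.3 Proof of Theorem 1

We show that every crowded codebook satisfies $p(A)\ge e^{-T}\Lambda^{-O(1)}$. Lemma 2 then proves the theorem, because $\ln(e/q)\le\Lambda^{O(1)}$ by (2).

Put $u=\max\{\rho+6,2L\}$ and $n=\lceil l/(2\rho+12)\rceil$.

Suppose first that $n\ge4\lceil u\rceil$. Apply Lemma 4 to $n$ of the entries supplied by Lemma 3, and use property 3. This gives $p(A)\ge e^{-T(u,\ln n)}\Lambda^{-O(1)}$. Since $T(2L,L)=0$, the Lipschitz bounds give

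$$T(u,\ln n)\le T+\tfrac32+\ln(2\rho+12),$$

as required.

Otherwise, $l\le\Lambda^{O(1)}$. The close pair in Lemma 3 and inequality (2) give

$$p(A)\ge\frac2l\,Q\Big(\tfrac12\sqrt{2\rho'+16}\Big)\ge e^{-\rho'/4}\Lambda^{-O(1)}\ge e^{-T}\Lambda^{-O(1)}.\qquad∎$$

### C.4 Proof of Theorem 3

Here $\Lambda=O(L)$. By Lemma 3, a crowded projection $A$ contains a sub-codebook $A'$ of size $n\ge l/(2\rho+12)$ in a ball of squared radius $\rho+6$. We work in the affine hull of $A'$, whose dimension $b'$ is at most $b$.

Fix $t\in(\tau,2)$. Observe a uniform entry of $A'$ in Gaussian noise of variance $t$. The mutual information is at most

$$\frac b2\ln\Big(1+\frac{\rho+6}{bt}\Big)=\frac{L}{2R}\ln\Big(1+\frac\sigma t\Big)+O(1).$$

Since $\sigma/t<e^{2R}-1$, this is at most $(1-c)L$ for large $l$, where $c=c(R,\sigma,t)>0$. Also $\ln n=L-O(\ln L)$. By Fano's inequality, nearest-neighbor decoding errs with probability at least $c/2$ for large $l$.

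Let $\varphi_t$ be the density of $\mathcal N(0,tI_{b'})$. Then $\int\varphi_t^2/\varphi_1=(t(2-t))^{-b'/2}$. Applying the Cauchy–Schwarz inequality to the error event gives

$$p(A')\ge(c/2)^2\,\big(t(2-t)\big)^{b/2}.$$

By property 3, $p(A)\ge(n/l)\,p(A')$. Apply Lemma 2, and then let $t\downarrow\tau$. ∎

## Appendix D Proof of Theorem 2

### D.1 A Short Additive Code

**Lemma 5.** *Assume (3). Let $K_0=\lceil\Lambda^4\rceil$ and $d_0=\lfloor bK_0\rfloor$. There are $K_0$ codebooks of size $l$ in $\mathbb R^{d_0}$ such that, for uniform $S$, the sum $y_S=\sum_ka_{k,S_k}$ and an independent standard Gaussian $Z$ satisfy*

$$\mathbb E\|y_S\|^2\le d_0\sigma,\qquad H(S\mid y_S+Z)\le e^{-T}\Lambda^{O_\delta(1)}.$$

*Proof.* Condition (3) implies $b\ge2L/\sigma\ge1/\Lambda$, so $d_0\ge1$.

Let $C_1=C_1(\delta)$ be a large constant, chosen last. If $T\le C_1\ln\Lambda$, all-zero codebooks suffice, because $H(S)=K_0L$. So assume that $T>C_1\ln\Lambda$. By (2), each of $T$, $\rho'$ and $\Lambda$ is then as large as we wish in terms of $\delta$.

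**Step 1: the ensemble.** Put

$$\sigma'=(1-\Lambda^{-3})\frac{l}{l-1}\sigma,\qquad b_0=\frac{d_0}{K_0},\qquad\gamma=\frac\delta2.$$

We have $b_0\ge b(1-\Lambda^{-3})$. For large $\Lambda$ it follows that

$$\rho'-1\le b_0\sigma'\le\rho',\qquad L\le(1-\gamma)\frac{b_0}2\ln(1+\sigma').\tag{8}$$

Draw all entries independently from $\mathcal N(0,(\sigma'/K_0)I)$, and subtract from each codebook its centroid. This does not change differences between codewords.

The ensemble mean of $\mathbb E_S\|y_S\|^2$ is $(1-\Lambda^{-3})d_0\sigma$. So the energy condition holds with probability at least $\Lambda^{-3}$. Let $\bar p$ be the ensemble error probability of nearest-neighbor decoding of $S$ from $y_S+Z$. By Markov's inequality, some realization meets the energy condition and has error probability $p_e\le2\Lambda^3\bar p$.

Fano's inequality gives $H(S\mid y_S+Z)\le p_e\ln(e/p_e)+p_eK_0L$. By (2), it therefore suffices to prove

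$$\bar p\le e^{-T}\Lambda^{O_\delta(1)}.\tag{9}$$

**Step 2: Gallager's bound.** Fix a set of $j$ codebooks. There are $(l-1)^j$ labels that differ from the true label exactly on this set. Before centering, let $y$ and $y'$ be the partial sums, over this set, for the true label and for one competitor. They are independent $\mathcal N(0,vI)$ vectors, with $v=\sigma'j/K_0$. The competitor can win only if $\|Z+y-y'\|\le\|Z\|$.

Let $s\in[0,1]$ and $\alpha=1/(1+s)$. Given $(y,Z)$, Markov's inequality bounds the probability of this event by

$$\mathbb E_{y'}e^{\alpha(\|Z\|^2-\|Z+y-y'\|^2)/2}=(1+\alpha v)^{-d_0/2}\exp\Big(\frac\alpha2\|Z\|^2-\frac{\alpha\|Z+y\|^2}{2(1+\alpha v)}\Big).$$

Take a union bound over the competitors, and use $\min\{1,x\}\le x^s$. The $s$-th power of the last exponential has mean one. Indeed, with $\beta=s\alpha/(1+\alpha v)$, its Gaussian integral in each coordinate has determinant $(1-s\alpha)(1+\beta v)+\beta=1$.

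Thus $\bar p\le\sum_{j=1}^{K_0}p_j$, where

$$p_j=\binom{K_0}{j}\min_{0\le s\le1}\Big[(l-1)^j\Big(1+\frac{\sigma'j}{(1+s)K_0}\Big)^{-d_0/2}\Big]^s.$$

Let $u_j=(d_0/j)\ln(1+\sigma'j/K_0)$, which decreases in $j$. Concavity of the logarithm gives

$$p_j\le K_0^{\,j}\,e^{-jT(u_j,L)}.\tag{10}$$

Suppose that $j$ is bounded in terms of $\delta$. Then (8) and $\ln(1+x)\ge x-x^2/2$ give $u_j\ge\rho'-2$ for large $\Lambda$. Hence $p_j\le K_0^{\,j}e^{-T+1/2}$, which is acceptable for (9).

For the remaining terms, fix a large $\sigma_0=\sigma_0(\delta)$ and consider two cases.

**Step 3: the case $\sigma'\le\sigma_0$.** By (8), $u_j\ge b_0\ln(1+\sigma')\ge2L/(1-\gamma)$. Taking $s=\gamma/2$ in the definition of $T$ gives $T(u_j,L)\ge\gamma^2u_j/8$. Also

$$u_j\ge b_0\sigma'\,\frac{\ln(1+\sigma_0)}{\sigma_0}.$$

By (2) and (8), it follows that $T(u_j,L)\ge c_\delta T$ for some $c_\delta>0$.

For large $C_1$ we have $K_0\le e^{c_\delta T/2}$. So (10) gives $p_j\le e^{-T}$ for all $j\ge2/c_\delta$. This proves (9) in this case.

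**Step 4: the case $\sigma'>\sigma_0$.** Take $s=1$. Then

$$p_j\le\binom{K_0}j(l-1)^je^{-G_j},\qquad G_j=\frac{d_0}2\ln\Big(1+\frac{\sigma'j}{2K_0}\Big).$$

Put $x_0=(\sigma')^{-\gamma/2}$. For large $\sigma_0$,

$$\ln(1+\sigma'x_0/2)\ge(1-3\gamma/4)\ln(1+\sigma')\ge2.\tag{11}$$

If $j\ge x_0K_0$, then (8) and (11) give $G_j\ge(1+\gamma/4)K_0L$. Since $\sum_j\binom{K_0}j(l-1)^j\le l^{K_0}$, these terms total at most $l^{-\gamma K_0/4}$. This is at most $e^{-T}$ for large $\Lambda$.

Now let $j<x_0K_0$. The function $\ln(1+\sigma'x/2)/x$ decreases in $x$, so (8) and (11) give

$$G_j/j\ge(\sigma')^{\gamma/2}\max\{L,b_0\}\ge4\ln(K_0l).$$

The last step holds for large $\sigma_0$, because $\ln(K_0l)=O(L+b_0+\ln\sigma')$ and $L\ge\ln2$. Therefore $p_j\le e^{-3G_j/4}$.

For $j\ge2$ we have $G_j\ge G_2=u_1/2\ge(\rho'-2)/2$. Hence $p_j\le e^{-\rho'/4}\le e^{-T}$ once $\rho'\ge6$. The term $j=1$ was handled in Step 2. This proves (9) and the lemma. ∎

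### D.2 Centers, Rotations and Scales

Fix a small $\varepsilon>0$. Put $D'=(1-\varepsilon)D$ and $\zeta=\varepsilon^2D/4$. With the code of Lemma 5, let

$$U_0=\sqrt{D'}\,(y_S+Z),\qquad u=\mathbb E\|U_0\|^2/d_0.$$

Then $D'\le u\le(1-\varepsilon)D_0\le1-\varepsilon$, and

$$h(U_0)=K_0L+\frac{d_0}2\ln(2\pi eD')-H(S\mid U_0).\tag{12}$$

**Step 1: the region served by one list.** Place $n$ copies of the code, scaled by $\sqrt{D'}$, in orthogonal blocks. The result is an additive code $F$ with $K=nK_0$ codebooks in dimension $d=nd_0\le bK$. Let

$$\Omega=\big\{\omega:\ \big|\|\omega\|^2-du\big|\le\zeta d,\ \ \operatorname{dist}(\omega,F)^2\le d(D'+\zeta)\big\}.$$

Concatenate $n$ independent copies of $U_0$. By the law of large numbers, with probability tending to one, this vector lies in $\Omega$ at a point where its density is at most $e^{-nh(U_0)+\zeta d/2}$. For large $n$, therefore,

$$\operatorname{vol}\Omega\ge e^{nh(U_0)-\zeta d}.\tag{13}$$

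**Step 2: covering the sphere.** Draw $c\sim\mathcal N(0,(1-u)I_d)$ and an independent Haar orthogonal matrix $\mathbf O$. Let $\varphi$ be the density of $c$. For $\|x\|=\sqrt d$,

$$\Pr(x\in c+\mathbf O\Omega)=\int_\Omega\mathbb E_{\mathbf O}\,\varphi(x-\mathbf O\omega)\,d\omega.$$

By the usual spherical cap estimate, the cosine between $\mathbf O\omega$ and $x$ is at least $\sqrt u$ with probability $(1-u)^{d/2}e^{-o(d)}$. On this event, $\|x-\mathbf O\omega\|^2\le d(1-u+3\zeta)$ for $\omega\in\Omega$. Since $1-u\ge\varepsilon$, for large $d$ we obtain

$$\Pr(x\in c+\mathbf O\Omega)\ge q_0:=\operatorname{vol}(\Omega)\,(2\pi e)^{-d/2}e^{-2\zeta d/\varepsilon}.$$

The sphere of radius $\sqrt d$ has a $1$-net of size at most $(3\sqrt d)^d$. Draw $m_0=\lceil d^2/q_0\rceil$ independent pairs $(c_j,\mathbf O_j)$. Each net point is left uncovered with probability at most $e^{-d^2}$. So some choice of the pairs covers the whole net.

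Give list $j$ the center $c_j$ and the code $\mathbf O_jF$. For large $d$, every $x$ on the sphere then has an encoding with

$$\|x-c_J\|^2\le(1-\varepsilon/2)dD_0,\qquad\|x-\tilde x\|^2\le(1-\varepsilon/2)dD.$$

**Step 3: scales.** As in multiscale quantization [1], we make the scale part of the list identity. Replicate every list, including its center, at the scales $w=(1+1/d)^i$, $i\in\mathbb Z$, that are needed for norms in $[e^{-d},e^d]$. There are $O(d^2)$ such scales.

Given $x$ in this range, choose $w$ with $w\sqrt d\le\|x\|<(1+1/d)w\sqrt d$, and encode $w\sqrt d\,x/\|x\|$. This adds at most $\|x\|/d$ to each error norm. For large $d$, the squared errors are at most

$$(1-\varepsilon/4)D_0\|x\|^2\qquad\text{and}\qquad(1-\varepsilon/4)D\|x\|^2.$$

Assign all other vectors to one fixed encoding from Step 2. Its center and reconstruction have norm $O(\sqrt d)$. Under $\mathcal N(0,I_d)$, these vectors contribute $o(1)$ to each mean squared error. So the index has errors $(D_0,D)$ on this source.

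**Step 4: the description length.** We have $m=O(d^2)\,m_0$. Equations (12) and (13) give

$$\ln m+KL\le\frac d2\ln\frac1D+nH(S\mid U_0)+O(\varepsilon d)+O(\ln d).$$

Choose $\varepsilon$ small enough, and then $n$ large enough, that the last two terms total at most $Ke^{-T}$. This is possible because $d\le bK$. Since $n\le K$, Lemma 5 bounds the entropy term by $Ke^{-T}\Lambda^{O_\delta(1)}$. This proves Theorem 2. ∎
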